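\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dom}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Mirror Descent Along Exact Spirals:\\
A Short Proof of Exponential Initialization Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror Descent (MD) replaces the Euclidean distance in Gradient Descent by a
Bregman divergence. Vansover-Hager, Schliserman, Schlisselberg and Koren
recently proved that this can destroy stability, even for a well-conditioned
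regularizer and a smooth convex objective in $\R^3$: after $T$ steps of size
$\eta$, two runs that start $\eps$ apart can be at distance
$\Omega(\min\{\log^{-3}(1/\eps),\,\eps e^{\Omega(\eta T)}\})$. Their proof
linearizes the dynamics around one run and then controls the accumulated
nonlinear error. We give a short, self-contained proof in which no such error
arises. We keep their rotating geometry and choose its coefficients so that both
runs are known in closed form: one moves along a line and the other spirals away
from it. The analysis reduces to one Hessian estimate and one identity between
complex numbers. It also improves the saturation level from $\log^{-3}(1/\eps)$
to $\log^{-3/2}(1/\eps)$.
\end{abstract}

\section{Introduction}

Mirror Descent (MD) \citep{nemirovski1983,beck2003} minimizes an objective $F$
over a convex set $\dom$ by iterating
\begin{equation}\label{eq:md}
    w_{t+1}=\arg\min_{w\in\dom}
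    \bigl\{\eta\langle\nabla F(w_t),w\rangle+D_R(w,w_t)\bigr\}.
\end{equation}
Here $\eta$ is a step size and $D_R$ is the Bregman divergence of a regularizer
$R$. The choice $R=\frac12\|\cdot\|^2$ gives projected Gradient Descent (GD).

How far apart can two runs of \eqref{eq:md} end if they begin close together?
For GD on a smooth convex objective with a small step size, their distance never
increases \citep{hardt2016}. The main theorem of \citet[Theorem~1]{vssk2026}
shows that for MD it can grow exponentially in $\eta T$, although the Hessian of
$R$ stays between two constant multiples of the identity.

Their example has a simple geometry. One coordinate serves as a clock, and in the
other two, $R$ and $F$ are quadratic forms whose axes turn as the clock advances.
The analysis is long because only the run on the clock axis is known exactly. The
second run is approximated by the linearized dynamics, and the error of this
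approximation has to be kept below the main term for all $T$ steps.

We show that the approximation can be avoided: \emph{for suitable quadratic forms,
the second run is an exact geometric spiral}. Away from the axis, the rotation of
$R$ and the rotation of $F$ each disturb the clock. We arrange for the two
disturbances to cancel. The runs then share the same clock, and each step
multiplies their difference by a fixed complex number of modulus greater than
one.

\subsection{Summary of contributions}

\begin{itemize}
\item
We prove Theorem~1 of \citet{vssk2026}, for all $\eps,\eta,T$ in its range, by
substituting two explicit sequences into the MD update. Their proof uses seven
auxiliary lemmas. Two of these check regularity and the run on the axis, and have
counterparts here. The other five are no longer needed: the spectral analysis of
the Jacobian, the quantitative inverse function theorem, the second-derivative
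bound for the update map, the remainder estimate and the bootstrap. Nor do we need
third or fourth derivatives of $R$ or $F$.

\item
Since the spiral is exact, we can follow it to the boundary of the domain. This
gives the somewhat stronger bound in Table~\ref{tab:summary}.
\end{itemize}

\begin{table}[t]
\centering
\small
\begin{tabular}{lccl}
\toprule
\textbf{Algorithm} & \textbf{Type} & \textbf{Bound} & \textbf{Reference}\\
\midrule
GD & Upper & $\eps$ & \citet{hardt2016}\\
Well-conditioned MD & Lower
& $\Omega(\min\{\ell^{-3},\,\eps e^{\Omega(\eta T)}\})$ & \citet{vssk2026}\\
Well-conditioned MD & Lower
& $\Omega(\min\{\ell^{-3/2},\,\eps e^{\Omega(\eta T)}\})$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Worst-case distance after $T$ steps between runs that start $\eps$
apart, for convex $1$-smooth objectives and small step size $\eta$. Here
$\ell=1+\log(1/\eps)$.}
\label{tab:summary}
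\end{table}

\subsection{Related work}

\paragraph{Instability of mirror descent.}
\citet{asi2021} observed that one step of entropic MD can expand distances. The
exponential lower bound for well-conditioned regularizers is due to
\citet{vssk2026}, and theirs is the only earlier proof that we know. We take from
them the clock coordinate, the rotating quadratic forms, the thin cylindrical
domain (including the scale of its radius), and the device of scaling down the
objective when $T$ is large. What we add is the cancellation that makes the
perturbed run exact, together with an exponential clock in place of their
polynomial one.

\paragraph{Instability of other dynamics.}
The notion of initialization stability comes from \citet{attia2021}, who proved
an exponential lower bound for Nesterov's method; see also \citet{yuan2020}. For
linear differential equations, it is classical that rotating a stable coefficient
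matrix can produce growing solutions \citep{markus1960}.

\paragraph{Lower bounds from prescribed trajectories.}
Choosing the iterates first and then fitting a function to them is an established
technique \citep{taylor2017}. \citet{goujaud2025} make the heavy-ball method cycle
through roots of unity. \citet{pokutta2026} make Nesterov's method follow
contracting spirals, on each of which the gradient is a fixed complex multiple of
the position. We use an ansatz of the same kind, for an expanding spiral and for
two functions at once. Our functions are explicit, so no interpolation theorem is
required.

\section{Preliminaries}

\paragraph{Notation.}
All norms are Euclidean. We identify $\R^2$ with $\CC$, writing $u=u_1+iu_2$ and
$\langle u,u'\rangle=u_1u_1'+u_2u_2'$, and we write points of $\R^3$ as
$w=(x,z)\in\CC\times\R$. A function is $\beta$-smooth if its gradient is
$\beta$-Lipschitz. If $0\preceq\alpha I\preceq\nabla^2H\preceq\beta I$ on a convex
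set, then $H$ is $\alpha$-strongly convex and $\beta$-smooth there.

\paragraph{Mirror Descent.}
The divergence in \eqref{eq:md} is
$D_R(w,w')=R(w)-R(w')-\langle\nabla R(w'),w-w'\rangle$. When $R$ is strongly convex
on $\dom$, a sequence of points of $\dom$ is an MD trajectory as soon as
\begin{equation}\label{eq:dual}
    \nabla R(w_{t+1})=\nabla R(w_t)-\eta\nabla F(w_t)
\end{equation}
for every $t$. Indeed, the function minimized in \eqref{eq:md} is strongly convex
on $\dom$, and \eqref{eq:dual} says that its gradient vanishes at $w_{t+1}$.

\paragraph{Initialization stability.}
We measure sensitivity as in \citet{attia2021} and \citet{vssk2026}.

\begin{definition}[Initialization stability]
If $A(w)$ denotes the output of an algorithm started at $w\in\dom$, then
\[
    \delta_A(w_0,\eps):=
    \sup\bigl\{\|A(w)-A(w_0)\|:\ w\in\dom,\ \|w-w_0\|\le\eps\bigr\}.
\]
\end{definition}

\section{Instability Along Exact Spirals}

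Our result is the following form of the lower bound.

\begin{theorem}\label{thm:main}
For some absolute constants $c,C_0,\eps_0>0$, and for all $0<\eps\le\eps_0$,
$0<\eta\le1$ and integers $T\ge1$, one can find
\begin{itemize}
\item a compact convex set $\dom\subset\R^3$ of diameter at most $3$ that contains
$0$ and $\eps v$, where $v=(1,0,0)$;
\item a regularizer $R$ that is $1$-strongly convex and $C_0$-smooth on $\dom$;
\item an objective $F$ that is convex, $1$-Lipschitz and $1$-smooth on $\dom$,
\end{itemize}
for which the map $A:w_0\mapsto w_T$ defined by \eqref{eq:md} satisfies
\[
    \delta_A(0,\eps)\ \ge\ \|A(\eps v)-A(0)\|
    \ =\ \min\left\{
        \frac{1}{2\sqrt{C_0}\,(1+\log(1/\eps))^{3/2}},\ \eps e^{c\eta T}
    \right\}.
\]
\end{theorem}

This implies Theorem~1 of \citet{vssk2026}, which places the same requirements on
$\dom,R,F$ and has exponent $3$ in place of $3/2$. (Their statement also allows
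$\eps=0$, where the asserted lower bound is zero.) For instance, with
$\eta=1/\sqrt T$ the perturbation is multiplied by $e^{c\sqrt T}$, unless it
reaches order $\log^{-3/2}(1/\eps)$. We first explain where the coefficients come
from. The full proof is in Sections~\ref{sec:proof} and~\ref{sec:lemmas}.

\medskip
\noindent\textit{Proof sketch.}
We want a run with $x_t=\eps\lambda^t$ for some $\lambda\in\CC$ with
$|\lambda|>1$. A quadratic form in $x$ that turns together with this spiral has
$x$-gradient $px_t$ along it, for a constant $p\in\CC$. The form can be taken
positive definite whenever $\re p>0$. Because it turns with the clock $z$, it also
has a $z$-derivative, which is proportional to $|x_t|^2\im p$.

Use $p=a$ in the regularizer and $p=b$ in the objective. With step size $h$, these
two forms satisfy the $x$- and $z$-components of \eqref{eq:dual} if
\[
    a\lambda=a-hb
    \qquad\text{and}\qquad
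    |\lambda|^2\im a=\im(a-hb).
\]
The first equation defines $b$, and the second then holds for every real multiple
$a$ of $1-\lambda^{-1}$. For $\lambda=e^{\gamma h}$ and small $h$ this gives
$a\approx\gamma$ and $b\approx-\gamma^2$, up to a common positive factor. If
$\gamma=1+2i$, then both have positive real part and $|\lambda|=e^h>1$. It remains
to add convex functions of $z$ that drive the clock at constant speed. On a thin
cylinder around the $z$-axis, their curvature makes $R$ and $F$ convex in all
three variables.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Construction.}
Call $p\in\CC$ \emph{admissible} if $\re p>3$ and $|p|<21$. For $h>0$ put
\begin{equation}\label{eq:ab}
    \lambda:=e^{(1+2i)h},\qquad
    a:=\frac{4(1-\lambda^{-1})}{h},\qquad
    b:=\frac{(1-\lambda)\,a}{h}.
\end{equation}
As $h\downarrow0$ we have $a\to4+8i$ and $b\to12-16i$. Both limits are admissible,
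so there is an absolute constant $h_0>0$ such that $a$ and $b$ are admissible for
all $0<h\le h_0$. Set
\[
    M:=500,\qquad C_0:=5M^2,\qquad c:=\min\Bigl\{h_0,\frac1{3C_0}\Bigr\}.
\]
For $0<\eps\le1$, the angular speed $\omega$ and the radius $r$ are given by
\[
    \ell:=1+\log\frac1\eps,\qquad
    \omega:=2\ell,\qquad
    r:=\frac{1}{2\sqrt{C_0}\,\ell^{3/2}}<1 .
\]
Since $\eps\ell^{3/2}\to0$ as $\eps\downarrow0$, there is an absolute constant
$\eps_0\in(0,1]$ such that $\eps<r$ whenever $0<\eps\le\eps_0$. Given $\eps,\eta,T$
as in the theorem, we use \eqref{eq:ab} with
\begin{equation}\label{eq:h}
    h:=\min\Bigl\{\frac1T\log\frac r\eps,\ c\eta\Bigr\}\in(0,c],
    \qquad\text{so that}\qquad
    \eps e^{hT}=\min\{r,\ \eps e^{c\eta T}\}.
\end{equation}
For $p=p_1+ip_2$, define the rotating quadratic form
\[
    Q_p(x,z):=\tfrac12\langle u,S_pu\rangle,
    \qquad\text{where}\quad
    u:=e^{-i\omega z}x,\qquad
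    S_p:=\begin{pmatrix}p_1&p_2\\ p_2&2+p_2^2\end{pmatrix}.
\]
With $k:=(1-e^{-h/\ell})/h$, the instance is
\[
    \dom:=\{(x,z):|x|\le r,\ |z|\le1\},\qquad
    R:=Q_a+6e^{-z},\qquad
    F:=\frac h\eta\bigl(Q_b+6ke^{-z}\bigr).
\]

\paragraph{Auxiliary lemmas.}
We use three lemmas, proved in Section~\ref{sec:lemmas}. The first describes the
gradient and the Hessian of $Q_p$.

\begin{lemma}[Rotating quadratic form]\label{lem:form}
Let $p$ be admissible.
\begin{enumerate}
\item[(i)] If $e^{-i\omega z}x$ is real, then
$\nabla Q_p(x,z)=\bigl(px,\ -\omega|x|^2\im p\bigr)$.
\item[(ii)] For every point $(x,z)$ and direction $y=(\xi,\zeta)$, with
$m:=\omega|x||\zeta|$,
\[
    |\xi|^2-C_0m^2\ \le\ y^\top\nabla^2Q_p(x,z)\,y\ \le\ C_0|\xi|^2+C_0m^2 .
\]
\end{enumerate}
\end{lemma}

Part (ii) yields the required regularity, and part (i) yields the trajectories.

\begin{lemma}[Regularity]\label{lem:regular}
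On $\dom$ we have $I\preceq\nabla^2R\preceq C_0I$, $\ 0\preceq\nabla^2F\preceq I$
and $\|\nabla F\|\le1$.
\end{lemma}

\begin{lemma}[Exact trajectories]\label{lem:exact}
For every real $s$, the points $w_t:=(s\lambda^t,\ ht/\ell)$, $t\ge0$, satisfy
\eqref{eq:dual}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cylinder $\dom$ has diameter $2\sqrt{1+r^2}<3$, and Lemma~\ref{lem:regular}
gives the stated properties of $R$ and $F$. For $s\in\{0,\eps\}$ and $0\le t\le T$,
the points of Lemma~\ref{lem:exact} lie in $\dom$, because by \eqref{eq:h}
\[
    |s\lambda^t|\le\eps e^{hT}\le r
    \qquad\text{and}\qquad
    0\le ht\le\log(r/\eps)\le\ell .
\]
They are therefore the MD trajectories started at $0$ and at $\eps v$. Hence
\[
    \|A(\eps v)-A(0)\|=|\eps\lambda^T|=\eps e^{hT}=\min\{r,\ \eps e^{c\eta T}\}.
    \qedhere
\]
\end{proof}

\subsection{Proofs of Auxiliary Lemmas}\label{sec:lemmas}

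\begin{proof}[Proof of Lemma~\ref{lem:form}]
(i) By the chain rule, $\nabla_xQ_p=e^{i\omega z}S_pu$ and
$\partial_zQ_p=\langle S_pu,-i\omega u\rangle$. If $u$ is real, then $S_pu=pu$, and
these expressions become $px$ and $-\omega u^2p_2=-\omega|x|^2\im p$.

(ii) We have $2I\preceq S_p\preceq MI$, since for every $u$
\[
    \langle u,S_pu\rangle=(p_1-1)u_1^2+(u_1+p_2u_2)^2+2u_2^2\ge2|u|^2,
\]
and the trace of $S_p$ is at most $21+2+21^2\le M$. The first two derivatives of
$u=e^{-i\omega z}x$ in the direction $y$ are
\[
    \dot u=e^{-i\omega z}(\xi-i\omega\zeta x),\qquad
    \ddot u=e^{-i\omega z}(-2i\omega\zeta\xi-\omega^2\zeta^2x),
\]
and $y^\top\nabla^2Q_p\,y=\langle\dot u,S_p\dot u\rangle+\langle\ddot u,S_pu\rangle$.
Put $\tilde\xi:=e^{-i\omega z}\xi$. Then $|\dot u-\tilde\xi|=m$ and
$|u||\ddot u|\le2m|\xi|+m^2$. Using $4Mm|\xi|\le|\xi|^2+4M^2m^2$, we get
\[
    \bigl|y^\top\nabla^2Q_p\,y-\langle\tilde\xi,S_p\tilde\xi\rangle\bigr|
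    \le2M\bigl(2m|\xi|+m^2\bigr)
    \le|\xi|^2+C_0m^2 .
\]
The claim follows from
$2|\xi|^2\le\langle\tilde\xi,S_p\tilde\xi\rangle\le M|\xi|^2$ and $M+1\le C_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $\widetilde F:=Q_b+6ke^{-z}$. Since $0<h/\ell\le1$, we have
$1/(2\ell)\le k\le1/\ell\le1$. On $\dom$ we also have $2\le6e^{-z}\le17$ and
$C_0m^2\le C_0\omega^2r^2\zeta^2=\zeta^2/\ell$. Thus Lemma~\ref{lem:form}(ii) gives
\[
    y^\top\nabla^2R\,y\ge|\xi|^2+\Bigl(2-\frac1\ell\Bigr)\zeta^2\ge\|y\|^2,
    \qquad
    y^\top\nabla^2\widetilde F\,y\ge|\xi|^2+\Bigl(2k-\frac1\ell\Bigr)\zeta^2\ge0,
\]
and it bounds both forms above by $C_0|\xi|^2+18\zeta^2\le C_0\|y\|^2$. As
$\nabla\widetilde F(0)=(0,-6k)$ and $\|w\|\le2$ on $\dom$, it follows that
$\|\nabla\widetilde F\|\le6+2C_0\le3C_0$ on $\dom$. Finally,
$F=(h/\eta)\widetilde F$ and $0<h/\eta\le c\le1/(3C_0)$.
\end{proof}

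\begin{proof}[Proof of Lemma~\ref{lem:exact}]
By \eqref{eq:ab} we have $a-hb=a\lambda=4(\lambda-1)/h$. Since
$\im\lambda^{-1}=-\im\lambda/|\lambda|^2$,
\begin{equation}\label{eq:key}
    \im(a-hb)=\frac4h\im\lambda=|\lambda|^2\im a .
\end{equation}
Write $w_t=(x_t,z_t)$. For every $t$ the number $e^{-i\omega z_t}x_t=se^{ht}$ is
real, so Lemma~\ref{lem:form}(i) gives
\begin{align*}
    \nabla Q_a(w_t)-h\nabla Q_b(w_t)
    &=\bigl((a-hb)x_t,\ -\omega|x_t|^2\im(a-hb)\bigr)\\
    &=\bigl(a\lambda x_t,\ -\omega|\lambda x_t|^2\im a\bigr)
    =\nabla Q_a(w_{t+1}).
\end{align*}
The clock terms obey the same recursion, because
$e^{-z_t}-hke^{-z_t}=e^{-h/\ell}e^{-z_t}=e^{-z_{t+1}}$. Adding $-6$ times this
identity to the $z$-component of the last display gives \eqref{eq:dual}.
\end{proof}

\section{Discussion and Limitations}

The construction shows why convexity does not prevent expansion. When the two runs
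differ by $x$, their dual iterates $\nabla R$ differ by $ax$ and their gradient
steps $\eta\nabla F$ differ by $hbx$. Convexity keeps each of $ax$ and $bx$ within
a right angle of $x$. It still allows an obtuse angle between $ax$ and $bx$, and
then subtracting $hbx$ lengthens $ax$. For GD we have $a=1$, so that angle is never
obtuse. Identity \eqref{eq:key} ensures that the same configuration recurs at every
step, rotated and enlarged.

\paragraph{Open questions.}
The exponent $3/2$ is the cost of convexity on a cylinder. The rotation contributes
negative curvature of order $\omega^2r^2$, and the clock term of $\widetilde F$
offsets it with curvature of order $1/\ell$. Our argument does not decide whether
another instance reaches a constant saturation level, that is, whether the bound
$\Omega(\min\{1,\eps e^{c\eta T}\})$ holds in the same setting.

\paragraph{Limitations.}
As in the original theorem, the instance depends on $\eps$, $\eta$ and $T$, and the
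direction of the perturbation is chosen adversarially. We have not optimized the
constants. The results of \citet{vssk2026} on entropic and anchored MD are
independent of their main theorem, and we do not revisit them.

\end{document}
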